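# Clustering Signed Networks with Clusters of Arbitrary Size by the Geometric Mean of Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Mercado, Tudisco and Hein determined when the geometric mean Laplacian recovers, in expectation, $k$ clusters of equal size in a signed stochastic block model. Their proof uses that the expected Laplacians of the two signs commute, which generally fails for unequal sizes. We treat arbitrary sizes, with degree correction. For $k\ge3$ their condition is sufficient when $1/k$ is replaced by the relative size of the smallest cluster, and necessary when it is replaced by that of the second smallest. For $k=2$ we give an exact formula. As a consequence, a single odds-ratio inequality characterizes the parameters for which $k\ge 3$ clusters are recovered whatever their sizes. We also prove that the algorithm recovers sampled graphs exactly at logarithmic degree, without a diagonal shift.

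## 1 Introduction

In a signed network each edge records either an affinity or an antagonism. Following the theory of social balance [10, 7], a cluster should have mostly positive edges inside and mostly negative edges to the rest. Spectral methods for finding such clusters were introduced in [13, 4]. Mercado, Tudisco and Hein [15] proposed to combine the two signs through a matrix geometric mean. For a stochastic block model with clusters of equal size, they showed that the resulting operator recovers the clusters in expectation if and only if an explicit condition $E_G$ holds.

The same authors later obtained recovery conditions and concentration bounds for matrix power means [16], again for equal sizes. The closest work on unequal sizes is that of Cucuringu, Singh, Sulem and Tyagi [6], who consider an Erdős–Rényi graph with randomly flipped signs. They analyze SPONGE [5], for suitable values of its two parameters, and the signed Laplacian, for nearly equal sizes. Exact recovery by other algorithms is studied in [19, 18, 3]. We know of no analysis of the geometric mean Laplacian for unequal clusters.

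We show that the theorem of [15] extends beyond the commuting case, and that the two smallest clusters govern recovery. In particular, $k\ge3$ clusters are recovered for all sizes exactly when an edge inside a cluster is at least as likely to be positive as an edge between clusters, apart from the case where neither graph carries any signal. This covers every model with an assortative positive graph and a disassortative negative graph, including that of [6], with no tuning and no balance assumption. We then pass from expected to sampled graphs.

Section 2 fixes notation, and Section 3 collects the facts we need about geometric means. Section 4 contains the main theorem. Section 5 treats sampled graphs.

## 2 Signed graph clustering

A signed graph on $n$ nodes is given by two symmetric nonnegative matrices $W^+,W^-$, with diagonal degree matrices $D^+,D^-$. Put
$$N^\pm=(D^\pm)^{-1/2}W^\pm(D^\pm)^{-1/2},\qquad L^+_{\rm sym}=I-N^+,\qquad Q^-_{\rm sym}=I+N^-.$$
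Both Laplacians have spectrum in $[0,2]$. The nullity of $L^+_{\rm sym}$ is the number of components of the positive graph. The matrix $Q^-_{\rm sym}$ is singular exactly when the negative graph has a bipartite component.

Eigenvalues are listed in increasing order. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row.

## 3 Geometric mean of Laplacians

For $A\succeq0$ and $B\succ0$ the geometric mean is
$$A\#B=B^{1/2}YB^{1/2},\qquad Y=(B^{-1/2}AB^{-1/2})^{1/2}.\tag{1}$$
For singular $B$ it is the limit of $A\#(B+\varepsilon I)$ as $\varepsilon\downarrow0$. It is symmetric, monotone in both arguments and continuous along decreasing sequences [12]. It also respects orthogonal direct sums. The following elementary facts take the place of simultaneous diagonalization. Part (a) is classical.

**Lemma 1.** *Let $A,B\succeq0$ have order $k\ge2$. In (c)–(e) assume $B\succ0$.*

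- *(a) $\lambda_{\max}(A\#B)^2\le\lambda_{\max}(AB)$.*
- *(b) If $\|A\|,\|B\|\le2$ and $\xi\ge0$, then $\lambda_{\max}((A+\xi I)(B+\xi I))\le\lambda_{\max}(AB)+4\xi+\xi^2$.*
- *(c) If $0\ne ee^T\preceq A$, then $\lambda_{\max}(A\#B)^2\ge\|e\|^4/(e^TB^{-1}e)$, with equality if $A=ee^T$.*
- *(d) $\lambda_{\max}(A\#B)^2\ge\lambda_2(A)\lambda_{k-1}(B)$.*
- *(e) $A\#B=B+K(A-B)$ for a matrix $K$ with $\|K\|^2\le\|B\|\|B^{-1}\|$.*

*Proof.* (a) We may assume $B\succ0$. With $\tau=\lambda_{\max}(AB)$ we have $A\preceq\tau B^{-1}$, so $A\#B\preceq\sqrt\tau I$.

(b) Adding $\xi I$ to one factor increases the largest eigenvalue by at most $\xi$ times the norm of the other factor. Apply this twice.

(c) By (1), $(ee^T)\#B=ee^T/\sqrt{e^TB^{-1}e}$. Now use monotonicity.

(d) We may assume $\lambda_2(A)>0$. The span of the top $k-1$ eigenvectors of $A$ and the span of the top two of $B$ share a unit vector $x$. Apply (c) to $e=\sqrt{\lambda_2(A)}\,x$.

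(e) For $K=B^{1/2}(I+Y)^{-1}B^{-1/2}$ we have $K(A-B)=B^{1/2}(I+Y)^{-1}(Y^2-I)B^{1/2}=A\#B-B$. ∎

### 3.1 The clustering algorithm

The geometric mean Laplacian is $L_{GM}=L^+_{\rm sym}\#Q^-_{\rm sym}$.

> **Algorithm 1** (from [15]). Compute a matrix $U\in\mathbb R^{n\times k}$ of orthonormal eigenvectors for the $k$ smallest eigenvalues of $L_{GM}$. Partition its rows by $k$-means.

We allow any $k$-means solution whose cost is within a factor $\omega\ge1$ of the optimum and which assigns each row to a nearest center.

## 4 Stochastic block model with clusters of arbitrary size

Let $\mathcal C_1,\dots,\mathcal C_k$ partition the nodes, where $2\le k<n$. As in [11], each node has a weight $\theta_v>0$. Matrices of the expected graphs are written in calligraphic letters. We set $\mathcal W^\pm_{uv}=\theta_u\theta_vp^\pm_{\rm in}$ if $u,v$ lie in the same cluster, and $\mathcal W^\pm_{uv}=\theta_u\theta_vp^\pm_{\rm out}$ otherwise. We assume that neither matrix is zero.

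The *mass* of $\mathcal C_i$ is $\pi_i=\sum_{v\in\mathcal C_i}\theta_v/\sum_v\theta_v$. We order the clusters so that $\pi_1\le\dots\le\pi_k$. The model of [15] is the case $\theta\equiv1$, $\pi_i=1/k$.

Let $Z\in\mathbb R^{n\times k}$ have as its $i$th column the unit vector proportional to $(\sqrt{\theta_v}\,\mathbf 1_{v\in\mathcal C_i})_v$. We say that the clusters are *recovered in expectation* if $\lambda_k(\mathcal L_{GM})<\lambda_{k+1}(\mathcal L_{GM})$ and the first $k$ eigenvectors span the range of $Z$.

For $0<t<1$ define
$$a(t)=\frac{p^+_{\rm out}}{tp^+_{\rm in}+(1-t)p^+_{\rm out}},\qquad b(t)=\frac{p^-_{\rm out}}{tp^-_{\rm in}+(1-t)p^-_{\rm out}},\qquad\Gamma(t)=a(t)\,(2-b(t)).$$
Write $a_i,b_i,\Gamma_i$ for their values at $\pi_i$. Table 1 lists the conditions we use. The condition $E_G$ of [15] is exactly $E_G(1/k)$.

| Name | Condition |
|---|---|
| $E_+$ | $p^+_{\rm out}<p^+_{\rm in}$ |
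| $E_-$ | $p^-_{\rm in}<p^-_{\rm out}$ |
| $E_G(t)$ | $\Gamma(t)<1$ |
| $E_{\rm odds}$ | $p^+_{\rm in}p^-_{\rm out}\ge p^+_{\rm out}p^-_{\rm in}$ and $(p^+_{\rm in},p^-_{\rm in})\ne(p^+_{\rm out},p^-_{\rm out})$ |
| $E_{\rm exc}$ | $k=2$, $\ \pi_1<\pi_2$, $\ p^\pm_{\rm out}>0$ and $p^+_{\rm in}/p^+_{\rm out}<p^-_{\rm in}/p^-_{\rm out}<1$ |

*Table 1: Conditions on the block model.*

We first reduce the problem to order $k$.

**Lemma 2.** *Let $s=(\sqrt{\pi_i})_i$, $P=I-ss^T$, and*
$$A=\operatorname{diag}(\sqrt{a_i})\,P\operatorname{diag}(\sqrt{a_i}),\qquad B=2I-\operatorname{diag}(\sqrt{b_i})\,P\operatorname{diag}(\sqrt{b_i}).$$
*Then $\mathcal L_{GM}=Z(A\#B)Z^T+I-ZZ^T$. Hence the clusters are recovered in expectation if and only if*
$$\lambda_*:=\lambda_{\max}(A\#B)<1.$$
*Moreover, with $f_i=\sqrt{a_ib_i}$, for every real $y$,*
$$\lambda_{\max}(AB)=\max_{z\perp s,\ \|z\|=1}\ \sum_i\Gamma_iz_i^2+\Big(\sum_is_i(f_i-y)z_i\Big)^2.\tag{2}$$

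*Proof.* The expected degree of $v\in\mathcal C_i$ is $\theta_v(\sum_u\theta_u)(\pi_ip^\pm_{\rm in}+(1-\pi_i)p^\pm_{\rm out})$. Comparing entries gives $\mathcal N^+=Z(I-A)Z^T$ and $\mathcal N^-=Z(B-I)Z^T$. The two Laplacians therefore act as $A$ and $B$ on the range of $Z$, and as the identity on its complement. This proves the first claim.

The product $AB$ has the same spectrum as $P\operatorname{diag}(\sqrt{a_i})B\operatorname{diag}(\sqrt{a_i})P$. This gives (2) for $y=0$, and the value of $y$ is irrelevant because $z\perp s$. ∎

By the bipartiteness criterion of Section 2, $B\succ0$ unless $k=2$ and $p^-_{\rm in}=0$. For equal masses, $A$ and $B$ are functions of $P$. In general they do not commute.

**Theorem 1.** *For all cluster masses the following hold.*

1. *Suppose $E_G(\pi_1)$ holds and $E_{\rm exc}$ does not (the latter is automatic for $k\ge3$). Then the clusters are recovered in expectation, and*
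$$\lambda_k(\mathcal L_{GM})^2\le\lambda_{\max}(AB)\le\Gamma(\pi_1),\qquad\lambda_{k+1}(\mathcal L_{GM})=1.$$
2. *If $E_G(\pi_2)$ fails, the clusters are not recovered in expectation. If $\Gamma(\pi_2)>1$, then $\lambda_*>1$.*
3. *If $\pi_1=\pi_2$, the clusters are recovered in expectation if and only if $E_G(\pi_1)$ holds. In that case $\lambda_*^2=\Gamma(\pi_1)$.*
4. *Let $k=2$. If $p^+_{\rm out}p^-_{\rm in}=0$, then $\lambda_*=0$. Otherwise, with $\bar a=\pi_2a_1+\pi_1a_2$ and $\bar b=\pi_2b_1+\pi_1b_2$,*
$$\lambda_*^2=\frac{2\bar a^2(2-\bar b)}{2\bar a-\pi_1\pi_2\big(\sqrt{a_1b_2}-\sqrt{a_2b_1}\big)^2}.$$

*Proof.* If $p^+_{\rm out}=0$, then $A=0$ and $\Gamma\equiv0$, and all claims are immediate. So assume $p^+_{\rm out}>0$. Put
$$w_1=\frac{\pi_2}{\pi_1+\pi_2},\qquad w_2=\frac{\pi_1}{\pi_1+\pi_2},\qquad e=(\sqrt{w_1a_1},-\sqrt{w_2a_2},0,\dots,0)^T.$$
The unit vector $(\sqrt{w_1},-\sqrt{w_2},0,\dots,0)^T$ is orthogonal to $s$, so $ee^T\preceq A$. Let $\bar a=\|e\|^2=w_1a_1+w_2a_2$.

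We first prove parts 1 and 2 when $p^-_{\rm out}=0$. Then $B=2I$, $\Gamma=2a$ and $\lambda_*^2=\lambda_{\max}(AB)=2\|A\|$. If $2a_1<1$, then $a$ is decreasing and $\|A\|\le a_1$. If $2a_2\ge1$, then also $2a_1\ge1$, because either $a_1\ge a_2$ or $a_1>1$. Thus $2\|A\|\ge2\bar a\ge1$, strictly if $2a_2>1$.

For the rest of parts 1 and 2 we may therefore set
$$\alpha=p^+_{\rm in}/p^+_{\rm out}-1\ge-1,\qquad\beta=p^-_{\rm in}/p^-_{\rm out}-1\ge-1.$$
Then $a(t)=1/(1+\alpha t)$, $b(t)=1/(1+\beta t)$, and
$$\Gamma(t)=\frac{1+2\beta t}{(1+\alpha t)(1+\beta t)},\qquad E_G(t)\iff\beta-\alpha<\alpha\beta t\iff\frac\beta{1+\beta t}<\alpha.\tag{3}$$
Write $m=\pi_1$, $\Delta_i=\pi_i-m$, and
$$\rho_i=\frac{a_1}{a_i}=1+\frac{\alpha\Delta_i}{1+\alpha m},\qquad\sigma_i=\frac{b_1}{b_i}=1+\frac{\beta\Delta_i}{1+\beta m}.$$
These satisfy
$$\sigma_i-\rho_i=\frac{(\beta-\alpha)\Delta_i}{(1+\alpha m)(1+\beta m)}.\tag{4}$$

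*Part 1.* Let $\tau=\Gamma(m)\in[0,1)$. By Lemmas 1(a) and 2 it suffices to prove $\lambda_{\max}(AB)\le\tau$. Taking $y=f_1$ in (2), it suffices to show that for all $z$
$$\Big(\sum_is_i(f_i-f_1)z_i\Big)^2\le\sum_i(\tau-\Gamma_i)z_i^2.\tag{5}$$
Define $h_i=f_1/f_i=\sqrt{\rho_i\sigma_i}$ and
$$R_i=\frac{\tau-\Gamma_i}{f_i^2}=\tau(1+\alpha\pi_i)(1+\beta\pi_i)-(1+2\beta\pi_i).\tag{6}$$
Since $R_i=(1+2\beta m)\rho_i\sigma_i-2(1+\beta m)\sigma_i+1$, we have
$$R_i-(1-h_i)^2=2\sigma_i\Phi_i(\rho_i),\qquad\Phi_i(x):=\sqrt{x/\sigma_i}-1+\beta m(x-1).$$
If $\Phi_i(\rho_i)\ge0$ for all $i$, then $(f_i-f_1)^2\le\tau-\Gamma_i$, and (5) follows from Cauchy–Schwarz and $\|s\|=1$.

If $\alpha<\beta$, then (3) forces $\alpha\beta>0$. The following four cases are therefore exhaustive.

(i) *$\alpha\ge\beta$ and $\alpha\beta\ge0$.* Here $\rho_i\ge\sigma_i$ and $\beta(\rho_i-1)\ge0$, so $\Phi_i(\rho_i)\ge0$.

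(ii) *$\beta<0<\alpha$.* Here $\sigma_i\le1$ and $1\le\rho_i\le1+\Delta_i/m$. The function $\Phi_i$ is concave, and $\Phi_i(1)\ge0$. At the other endpoint,
$$\Phi_i(1+\Delta_i/m)\ge\sqrt{1+\Delta_i/m}-1-\Delta_i\ge0,$$
because $m(2+\Delta_i)\le m+\pi_i\le1$. Hence $\Phi_i(\rho_i)\ge0$.

(iii) *$0<\alpha<\beta$.* Here $1\le\rho_i\le\sigma_i$. By (3) and (4),
$$1-\sqrt{\rho_i/\sigma_i}\le\sigma_i-\rho_i\le\frac{\alpha\beta m\Delta_i}{1+\alpha m}=\beta m(\rho_i-1).$$
Again $\Phi_i(\rho_i)\ge0$.

(iv) *$\alpha<\beta<0$.* Here we estimate the sum as a whole. Indices with $\Delta_i=0$ contribute nothing to (5). Since $E_{\rm exc}$ fails, we may thus assume $k\ge3$.

As a polynomial in $\pi_i$, the right side of (6) has leading coefficient $\tau\alpha\beta$, vanishes at $m$ and equals $\tau-1$ at $0$. Therefore
$$R_i=\Delta_i\Big(\tau\alpha\beta\pi_i+\frac{1-\tau}m\Big)\ge\alpha\beta\pi_i\Delta_i,$$
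where we used $\alpha\beta\pi_i\le1\le1/m$. From $\rho_i\le\sigma_i\le1$ we get $0\le1-h_i\le1-\rho_i\le|\alpha|\Delta_i/(1-m)$. Dividing $\beta-\alpha<\alpha\beta m$ by $|\beta|$ gives $\alpha/\beta<1+m$. Finally $\sum_i\Delta_i=1-km\le1-3m$. Together these give
$$\sum_{i:\Delta_i>0}\frac{\pi_i(f_i-f_1)^2}{\tau-\Gamma_i}=\sum_{i:\Delta_i>0}\frac{\pi_i(1-h_i)^2}{R_i}\le\frac{(1+m)(1-3m)}{(1-m)^2}\le1.$$
Cauchy–Schwarz with weights $\tau-\Gamma_i$ now gives (5).

*Part 2.* If $\pi_1=\pi_2$, then $(1,-1,0,\dots,0)^T$ is a common eigenvector of $A$ and $B$, with eigenvalues $a_1$ and $2-b_1$. Hence
$$\lambda_*^2\ge\Gamma_1=\Gamma_2,\tag{7}$$
which proves the claim. Now let $\Delta=\pi_2-\pi_1>0$ and $\Gamma_2\ge1$. By (3), $\beta-\alpha\ge\alpha\beta\pi_2$ and $\alpha\le\beta/(1+\beta\pi_2)\le\beta$.

*Suppose $\beta\ge0$.* Then $B\succeq\operatorname{diag}(2-b_i)\succeq I$, and Lemma 1(c) gives
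$$\lambda_*^2\ge\frac{\bar a^2}{S},\qquad S=\sum_{i\le2}\frac{w_ia_i}{2-b_i}=\sum_{i\le2}\frac{w_ia_i^2}{\Gamma_i}.$$
If $\alpha\le0$, then $S\le\bar a$ and $\bar a\ge1$. One of these inequalities is strict when $\Gamma_2>1$, so we are done.

If $\alpha>0$, we use the identity
$$\bar a^2-S=w_1a_1^2\Big[1-\frac1{\Gamma_1}-w_2\Big(1-\frac{a_2}{a_1}\Big)^2\Big]+w_2a_2^2\Big(1-\frac1{\Gamma_2}\Big).$$
The last term is nonnegative, and positive if $\Gamma_2>1$. For the bracket, $\beta-\alpha\ge\alpha\beta\pi_2$ and $w_2\Delta\le m$ give
$$1-\frac1{\Gamma_1}=\frac{m(\beta-\alpha-\alpha\beta m)}{1+2\beta m}\ge\frac{m\alpha\beta\Delta}{1+2\beta m},\qquad w_2\Big(1-\frac{a_2}{a_1}\Big)^2\le\frac{m\alpha^2\Delta}{(1+\alpha\pi_2)^2}.$$
So the bracket is nonnegative, because $\beta(1+\alpha\pi_2)^2\ge\beta+2\alpha\beta\pi_2\ge\alpha(1+2\beta m)$.

*Suppose $\beta<0$.* Then $\alpha<\beta$, so $p^-_{\rm in}>0$ and $B\succ0$. The functions $a$ and $b$ are increasing. We compare the secular equations [9] of $A$ and $2I-B$.

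The nonzero eigenvalues of $A$ are those of the compression of $\operatorname{diag}(a_i)$ to $s^\perp$. A root $\lambda\in(a_1,a_2)$ of $\sum_i\pi_i/(a_i-\lambda)$ is an eigenvalue of this compression, with eigenvector $(s_i/(a_i-\lambda))_i$. By Cauchy interlacing it equals $\lambda_2(A)$. The same applies to $2I-B$, with $b$ in place of $a$.

Substituting $\lambda=a(t)$ and $\lambda=b(t)$ respectively, we find $\lambda_2(A)=a(\ell)$ and $\lambda_{k-1}(B)=2-b(r)$, where $\ell$ and $r$ are the zeros in $(\pi_1,\pi_2)$ of
$$\varphi(t)=\sum_i\frac{\pi_i\rho_i}{\pi_i-t}\qquad\text{and}\qquad\psi(t)=\sum_i\frac{\pi_i\sigma_i}{\pi_i-t}.$$
Both functions increase from $-\infty$ to $+\infty$ on this interval. Since $\rho_1=\sigma_1$ and $\rho_i\le\sigma_i$ for $i\ge2$, we have $\varphi\le\psi$ there. Hence $\ell\ge r$, and Lemma 1(d) yields
$$\lambda_*^2\ge a(\ell)(2-b(r))\ge\Gamma(r)>1.$$
The last inequality holds because $\beta-\alpha\ge\alpha\beta\pi_2>\alpha\beta r$.

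*Part 3.* Combine part 1 with (7), which also holds when $p^-_{\rm out}=0$.

*Part 4.* Here $A=ee^T$. Direct computation gives
$$\det B=2(2-\bar b),\qquad e^T\operatorname{adj}(B)\,e=2\bar a-\pi_1\pi_2\big(\sqrt{a_1b_2}-\sqrt{a_2b_1}\big)^2.$$
If $p^-_{\rm in}>0$, apply Lemma 1(c). If $p^-_{\rm in}=0$, then $B$ is the all-ones matrix and $e$ is not in its range. Applying Lemma 1(c) to $B+\varepsilon I$ and letting $\varepsilon\downarrow0$ gives $\lambda_*=0$. ∎

Theorem 3 of [15] is part 3 with $\theta\equiv1$ and all masses equal. Its condition does not suffice for unequal sizes. For example, if $\alpha=2$ and $\beta=3$, then $E_G(t)$ means $t>1/6$, so $E_G(1/3)$ holds. Masses $(0.2,0.3,0.5)$ are recovered, but masses $(0.1,0.15,0.75)$ are not.

The exception $E_{\rm exc}$ cannot be dropped. Take $k=2$, $p^+_{\rm in}=0$ and $p^-_{\rm in}=0.99\,\pi_1p^-_{\rm out}$. Then $E_G(\pi_1)$ holds for small $\pi_1$. However, as $\pi_1\to0$, part 4 gives
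$$\lambda_*^2\to\frac{8(1-1/1.99)}{4-(1-1.99^{-1/2})^2}>1.01.$$

Theorem 1 leaves one situation without a closed-form answer: $k\ge3$ and $\Gamma(\pi_2)<1\le\Gamma(\pi_1)$. There one has to evaluate the $k\times k$ criterion of Lemma 2. Recovery for all sizes, on the other hand, has a complete characterization.

**Corollary 1.** *Fix $k\ge3$ and the four probabilities. The clusters are recovered in expectation for all sizes and node weights if and only if $E_{\rm odds}$ holds. For $k=2$, $E_{\rm odds}$ is sufficient. In particular, $E_+\cap E_-$ implies recovery for every $k$, all sizes and all weights.*

*Proof.* Assume $E_{\rm odds}$. The case $p^+_{\rm out}=0$ is immediate. Otherwise $p^-_{\rm out}>0$, $\alpha\ge\beta$ and $(\alpha,\beta)\ne(0,0)$. Since $\beta/(1+\beta t)<\beta$ for $\beta\ne0$, (3) gives $E_G(t)$ for all $t$. Also $E_{\rm exc}$ fails, so part 1 applies.

If $E_{\rm odds}$ fails, then $p^+_{\rm out}>0$, and either $p^-_{\rm out}=0$, or $\alpha<\beta$, or $\alpha=\beta=0$. In each case $\Gamma(t)\ge1$ for small $t$. Choose two small clusters and apply part 2. ∎

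Corollary 1 of [15] gives recovery of equal clusters on $E_+\cap E_-$, which is a quarter of the parameter cube. By symmetry, $E_{\rm odds}$ occupies half of it.

The odds condition also works cluster by cluster.

**Theorem 2.** *Let each cluster have its own probabilities $p^\pm_{{\rm in},i}$, and use them in the definitions of $a_i$ and $b_i$. Suppose $p^+_{\rm out}>0$ and $p^+_{{\rm in},i}\,p^-_{\rm out}>p^+_{\rm out}\,p^-_{{\rm in},i}$ for every $i$. Then the clusters are recovered in expectation, and*
$$\lambda_*^2\le\lambda_{\max}(AB)\le1-2\min_i\sqrt{a_i}\big(\sqrt{b_i}-\sqrt{a_i}\big)<1.$$

*Proof.* Lemma 2 holds with the same proof, and the hypothesis says that $0<a_i<b_i$. Take $y=1$ in (2). By Cauchy–Schwarz,
$$\lambda_{\max}(AB)\le\max_i\big[a_i(2-b_i)+(f_i-1)^2\big]=\max_i\big[1+2a_i-2\sqrt{a_ib_i}\big].\qquad∎$$

Because these bounds control $\lambda_{\max}(AB)$, they also carry over to the power means of [16].

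**Corollary 2.** *Suppose $\gamma:=1-\lambda_{\max}(AB)>0$. Let $p<0$ and $0<\varepsilon<\gamma/2$. Then the operator*
$$\Big(\tfrac12(\mathcal L^+_{\rm sym}+\varepsilon I)^p+\tfrac12(\mathcal Q^-_{\rm sym}+\varepsilon I)^p\Big)^{1/p}$$
*also recovers the clusters in expectation.*

*Proof.* Let $A'=A+\varepsilon I$, $B'=B+\varepsilon I$ and $\tau=\lambda_{\max}(A'B')$. Lemma 1(b) gives $\tau<(1+\varepsilon)^2$. Since $A'\preceq\tau B'^{-1}$ and the logarithm is operator monotone, $\log A'+\log B'\preceq(\log\tau)I$. Jensen's inequality then gives $\frac12x^T(A'^p+B'^p)x\ge\tau^{p/2}$ for unit vectors $x$. So the eigenvalues on the range of $Z$ are at most $\sqrt\tau$, while all others equal $1+\varepsilon$. ∎

## 5 Recovery on sampled graphs

Assume now that the entries of $\mathcal W^\pm$ are at most one. Let the pairs $(W^+_{uv},W^-_{uv})$, $u\le v$, be independent, with Bernoulli coordinates of means $\mathcal W^\pm_{uv}$. The two signs of a pair may be coupled arbitrarily. In particular they may exclude each other.

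Let $d$ be the smallest expected degree in either graph, and put
$$\eta=\sqrt{\log n/d},\qquad\mu=\lambda_1(\mathcal Q^-_{\rm sym}),\qquad\Pi=I-ZZ^T.$$
We assume $\mu>0$, which excludes only the case $k=2$, $p^-_{\rm in}=0$. If no mass exceeds $1/3$, then $B\succeq\operatorname{diag}(2-b_i)$ gives $\mu\ge1/2$.

We use the following result of Oliveira [17, Theorem 3.1]. There is an absolute constant $C$ such that, if $d\ge C\log n$, each of the two bounds $\|N^\pm-\mathcal N^\pm\|\le14\sqrt{\log(4n^4)/d}$ holds with probability at least $1-n^{-3}$.

Call a signed graph *typical* if $\|N^\pm-\mathcal N^\pm\|\le C_0\eta$ and every degree is within a factor $1\pm C_0\eta$ of its mean. For a suitable absolute $C_0$ and $d\ge C\log n$, Oliveira's result and the Chernoff bound show that this has probability at least $1-4n^{-3}$.

Our first bound allows $k$ and the masses to depend on $n$. In the setting of Theorem 1(1) it applies with $\gamma\ge1-\Gamma(\pi_1)$.

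**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose $\gamma=1-\lambda_{\max}(AB)>0$ and $d\ge C\log n/\min(\gamma,\mu)^2$. Allow the two Laplacians any diagonal shifts in $[0,\eta]$. Then, with probability at least $1-4n^{-3}$,*
$$\|\Pi U\|\le\delta:=\frac{C\eta}{\gamma\sqrt\mu}.$$
*If also $\theta\equiv1$ and $32\omega k\delta^2<1$, then, after relabeling, the numbers $m_i$ of misclassified nodes of $\mathcal C_i$ satisfy $\sum_im_i/|\mathcal C_i|\le32\omega k\delta^2$.*

*Proof.* Let the graph be typical, let $L,Q$ be its shifted Laplacians, and put $X=L\#Q$. The matrices $L,Q$ are within $\xi=(C_0+1)\eta$ of $\mathcal L^+_{\rm sym},\mathcal Q^-_{\rm sym}$. We may assume $\xi\le\min(\gamma/10,\mu/2)$. Monotonicity and the min–max principle on the range of $Z$ give
$$\lambda_k(X)\le\lambda_{\max}\big((A+\xi I)\#(B+\xi I)\big).\tag{8}$$
By Lemma 1(a,b), this is at most $\sqrt{1-\gamma+5\xi}\le1-\gamma/4$.

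Both $\|(L-I)\Pi\|$ and $\|(Q-I)\Pi\|$ are at most $\xi$, and $\|Q\|\|Q^{-1}\|\le6/\mu$. Lemma 1(e) therefore gives
$$\|(X-I)\Pi\|\le\xi+2\xi\sqrt{6/\mu}\le6\xi/\sqrt\mu.\tag{9}$$
Write $XU=U\Lambda$. Then $\Pi U=\Pi(X-I)U(\Lambda-I)^{-1}$, which proves the first claim.

The second claim follows by the argument of Lei and Rinaldo [14]. There is an orthogonal $O$ with $\|U-ZO\|_F^2\le2k\delta^2$. Let $\bar U$ be the matrix whose rows are the assigned centers. Since $ZO$ is feasible for $k$-means,
$$\|\bar U-ZO\|_F^2\le(1+\sqrt\omega)^2\|U-ZO\|_F^2\le8\omega k\delta^2.\tag{10}$$
Call $v\in\mathcal C_i$ *bad* if row $v$ of $\bar U-ZO$ has norm at least $\frac12|\mathcal C_i|^{-1/2}$, and *good* otherwise. By (10), the fractions of bad nodes in the clusters sum to at most $32\omega k\delta^2<1$. So every cluster has a good node.

Rows of $ZO$ from different clusters $\mathcal C_i,\mathcal C_j$ are at distance $(|\mathcal C_i|^{-1}+|\mathcal C_j|^{-1})^{1/2}$. Hence good nodes of different clusters have different centers. As there are only $k$ centers, the good nodes of each cluster share one. ∎

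For fixed proportions we can classify every node. The proof adapts the leave-one-out method of [1], which was applied to normalized Laplacians in [8]. To handle the geometric mean, we control the eigenvectors together with a family of resolvents applied to them.

**Theorem 4.** *Let $\theta\equiv1$ and use no shift. Fix $k$, the masses and $\omega$, and fix the four probabilities up to a common factor that may depend on $n$. Then $\lambda_*$ and $\mu>0$ do not depend on $n$. There is a constant $C$, depending only on the fixed data, such that for $d\ge C\log n$ the following hold with probability at least $1-C/n$.*

1. *If $\lambda_*<1$, then $\|U-ZO\|_{2,\infty}\le C\eta/\sqrt n$ for some orthogonal $O$, and Algorithm 1 returns exactly $\mathcal C_1,\dots,\mathcal C_k$.*
2. *If $\lambda_*>1$, some unit vector $x$ in the range of $Z$ satisfies $\|U^Tx\|\le C\sqrt\eta$.*

*Proof.* Constants may now depend on the fixed data, and $\eta$ may be assumed smaller than any given constant. All expected degrees lie in $[d,Cd]$. We keep the notation $L,Q,X,\Lambda$. The proofs of (8) and (9) did not use $\gamma$, so both hold for typical graphs.

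For part 2, use (1) and the inequality $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$ for $S,T\succeq0$ [2, Theorem X.1.1]. They give $\|X-\mathcal L_{GM}\|\le C\sqrt\eta$. We may assume $n\ge2k$, so (9) gives $\lambda_k(X)\le1+C\eta$. Let $x$ be a unit eigenvector of $\mathcal L_{GM}$ for $\lambda_*$. It lies in the range of $Z$, and $(\Lambda-\lambda_*I)U^Tx=U^T(X-\mathcal L_{GM})x$. This proves part 2.

We prove part 1 in four steps.

*Step 1: a contour formula.* By (8), (9) and continuity, a typical graph satisfies
$$\lambda_k(X)\le\tfrac12(1+\lambda_*),\qquad\lambda_{k+1}(X)\ge1-C\eta,\qquad\|\Pi U\|\le C\eta.\tag{11}$$
The sampled positive graph has at least as many components as the expected one. By Weyl's inequality, the nonzero eigenvalues of $L$ are therefore bounded below by a constant. So $Q^{-1/2}LQ^{-1/2}$ has spectrum in $\{0\}\cup[c,1/c]$ for a fixed $c\in(0,1)$.

Fix a circle $\Omega$ in the open right half-plane that encloses $[c,1/c]$. For $\zeta\in\Omega$ put
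$$H_\zeta=\zeta Q-L,\qquad F_\zeta=H_\zeta^{-1}QU.$$
Then $\|H_\zeta^{-1}\|\le C$, $\|F_\zeta\|\le C$, and $\zeta\mapsto F_\zeta$ is $C$-Lipschitz. The eigenvalue $0$ contributes nothing to the square root in (1), so
$$X=\frac1{2\pi\mathrm i}\oint_\Omega\sqrt\zeta\;QH_\zeta^{-1}Q\,d\zeta.\tag{12}$$
Define
$$M=\max\Big(\|U\|_{2,\infty},\ \sup_{\zeta\in\Omega}\|F_\zeta\|_{2,\infty}\Big)\ge n^{-1/2}.$$

*Step 2: resampling one node.* For a node $v$, replace all pairs at $v$ by independent copies, and mark the resulting objects with a prime. With probability $1-O(n^{-2})$, the original graph and all $n$ resampled graphs are typical. Assume this.

We claim that for either sign and every complex $n\times k$ matrix $F$,
$$\|(N-N')F\|_F\le C\|F\|_{2,\infty}.\tag{13}$$
Let $T=D'^{-1/2}D^{1/2}$. The entry $T_{vv}$ is bounded. At most $Cd$ other diagonal entries differ from $1$, each by at most $C/d$. Thus $\|T-I\|_F\le C$. Now
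$$N'-N=(T-I)NT+N(T-I)+D'^{-1/2}(W'-W)D'^{-1/2}.$$
The first term satisfies the bound in (13) because $N$ has bounded row sums. The second does because $\|N\|\le1$. The third does because the absolute values of its entries have bounded sum. This proves (13).

Put $V_\zeta=H_\zeta'^{-1}Q'U$. By direct computation and (12),
$$F_\zeta-V_\zeta=H_\zeta'^{-1}\big[(H'_\zeta-H_\zeta)F_\zeta+(Q-Q')U\big],$$
$$(X-X')U=\frac1{2\pi\mathrm i}\oint_\Omega\sqrt\zeta\,\big[(Q-Q')F_\zeta+Q'(F_\zeta-V_\zeta)\big]\,d\zeta.$$
By (13), both have Frobenius norm at most $CM$.

The Davis–Kahan theorem, with the gap (11) for both graphs, gives an orthogonal $O_v$ with $\|U-U'O_v\|_F\le C\|(X-X')U\|_F$. Also $V_\zeta-F'_\zeta O_v=H_\zeta'^{-1}Q'(U-U'O_v)$. Hence, for $F=U$ and for every $F=F_\zeta$,
$$\|F-F'O_v\|_F\le CM,\qquad\text{and so}\qquad\|F'\|_{2,\infty}\le CM.\tag{14}$$

*Step 3: concentration of rows.* For either sign, let $g_v$ be row $v$ of $\mathcal D^{-1/2}(W-\mathcal W)\mathcal D^{-1/2}$. Set $F'=0$ when the resampled graph is not typical. Then $F'$ is independent of $g_v$.

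Given $F'$, each coordinate of $g_vF'$ is a sum of independent centered terms. These are bounded by $\|F'\|_{2,\infty}/d$ and have total variance at most $\|F'\|_{2,\infty}^2/d$. By Bernstein's inequality,
$$\|g_vF'\|\le C\eta\|F'\|_{2,\infty}$$
with probability $1-O(n^{-3})$. Take a union bound over both signs, all $v$, and $F'=U'$ or $F'=F'_\zeta$ with $\zeta$ in a $1/n$-net of $\Omega$. The total failure probability is $O(1/n)$.

Typicality gives $\|g_v\|\le C/\sqrt d\le C\eta$. Together with (14), this yields $\|g_vF\|\le C\eta M$. By the degree bounds, row $v$ of $N-\mathcal N$ differs from $g_v$ by at most $C\eta$ in $\ell_1$ norm. Thus $\|(N-\mathcal N)F\|_{2,\infty}\le C\eta M$. Passing from the net to all of $\Omega$ costs at most $C/n\le C\eta M$.

The matrix $ZZ^T$ averages rows within clusters, so $\Pi$ at most doubles $\|\cdot\|_{2,\infty}$. Since $\Pi\mathcal N^\pm=0$, we obtain
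$$\|\Pi N^\pm F\|_{2,\infty}\le C\eta M\qquad\text{for }F=U\text{ and every }F=F_\zeta.\tag{15}$$

*Step 4: conclusion.* In this step $O(\cdot)$ refers to $\|\cdot\|_{2,\infty}$. The equation $H_\zeta F_\zeta=QU$ reads
$$(\zeta-1)F_\zeta+(\zeta N^-+N^+)F_\zeta=U+N^-U.$$
By (15), $\Pi F_\zeta=\Pi U/(\zeta-1)+O(\eta M)$. Then (12), (15) and Cauchy's formula give
$$\Pi U\Lambda=\frac1{2\pi\mathrm i}\oint_\Omega\sqrt\zeta\;\Pi(I+N^-)F_\zeta\,d\zeta=\Pi U+O(\eta M).$$
By (11), $I-\Lambda$ has a bounded inverse. Hence $\Pi U=O(\eta M)$, and then also $\Pi F_\zeta=O(\eta M)$.

On the other hand, $\|ZZ^TF\|_{2,\infty}\le\|Z\|_{2,\infty}\|F\|\le C/\sqrt n$ for $F=U$ and $F=F_\zeta$. Therefore $M\le C/\sqrt n+C\eta M$. For small $\eta$ this gives $M\le C/\sqrt n$, and so $\|\Pi U\|_{2,\infty}\le C\eta/\sqrt n$. By (11), $Z^TU$ is within $C\eta$ of an orthogonal matrix $O$. This proves the bound on $U-ZO$.

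Finally, apply the $k$-means argument of Theorem 3 with $\delta=C\eta$. For small $\eta$, at least half of each cluster is good. By (10), the common center of these nodes is within $C\eta/\sqrt n$ of the corresponding row of $ZO$. Distinct rows of $ZO$ are at least $2/\sqrt n$ apart. So every row of $U$ is nearest to the center of its own cluster. ∎

By Corollary 1 and Theorem 4, under $E_{\rm odds}$ and $\mu>0$, Algorithm 1 recovers clusters of any fixed proportions exactly once $d\ge C\log n$. The order $\log n$ cannot be lowered, since isolated nodes appear below it, but we do not determine the best constant. Conversely, if $\Gamma(\pi_2)>1$ and $d/\log n\to\infty$, the embedding asymptotically loses a direction of the cluster space.
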